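\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left|#1\right|}
\renewcommand{\Re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{On the approximation of real powers of sparse, bounded, non-negative matrices by means of the Schwarz lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let $W$ be an infinite, bounded, sparse and non-negative Hermitian matrix. Werpachowski proved that the elements of $W^\alpha$ are the limits of the elements of the same power of finite parts of $W$, with boundary terms that preserve the lower spectral bound and keep the norms bounded. Here $\alpha \ge 0$, or $\alpha$ is any real number if $W$ is invertible. We give a short proof which uses neither series nor polynomial approximation. The error is a bounded holomorphic function of the exponent and vanishes at $1,\dots,N$, so the Schwarz lemma bounds it by an explicit product.
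\end{abstract}

\section{Introduction}

The ground state of a free scalar field on a lattice is described by the powers $W^{\pm 1/2}$ of the matrix of its potential energy. To construct this state on an infinite lattice as a limit of states on finite ones, one has to know that taking a power commutes with enlarging the lattice. This led Werpachowski~\cite{werpachowski} to Theorem~\ref{theorem} below. His proof starts from the observation that sparsity makes the approximation eventually exact for each positive integer power. He then expands the real powers of the finite and the infinite matrix in binomial series, estimates both tails, and sums the majorant separately for positive and negative exponents.

The shortest earlier argument known to us makes the same observation and then quotes the Weierstrass approximation theorem. This is the usual way to prove strong continuity of the functional calculus on bounded sets (for more general results see Kaplansky~\cite{kaplansky} and Kadison~\cite{kadison}). In quantitative form it underlies many decay estimates for functions of sparse matrices~\cite{demko,benzi}. It shortens the proof by citing its analytic part: that $t^\alpha$ is a uniform limit of polynomials is just what the series estimates of~\cite{werpachowski} establish.

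We keep the observation about integer powers and remove the approximation step. Instead of varying the function of the matrix, we let the exponent vary over a half-plane. The error is bounded there, and the integer powers supply its zeros. What remains is the Schwarz lemma and the divergence of the harmonic series. A single inequality then treats positive and negative exponents, with or without a spectral gap, and it is also an error estimate. The simplification lies in what has to be proved or quoted. A reader who takes the Weierstrass theorem for granted will find the polynomial argument about as short, although it gives no rate without further work.

The function-theoretic device is classical. Counting the zeros of $z \mapsto \int t^z \,\mathrm{d}\mu(t)$ is the idea of the complex-analytic proof of M\"untz's theorem, which goes back to Carleman~\cite{carleman}; see~\cite[Theorem~15.26]{rudin} and~\cite[Section~2.5]{almira}. Products like ours occur in M\"untz's own distance formula~\cite[Section~2.1]{almira}. Our contribution is to apply the device directly to the error of a finite section, which we have not seen done before.

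\section{Main result}

We identify bounded operators on $\ell^2 = \ell^2(\mathbb{Z})$ with their matrices in the canonical basis $(e_n)$. Powers of a bounded Hermitian matrix $A \ge 0$, finite or infinite, are defined by the spectral theorem. Thus $A^0 = I$ and
\begin{equation}
\label{eq:spectral}
(A^z)_{mn} = \int_{\sigma(A)} t^z \,\mathrm{d}\mu_{mn}(t) \ ,
\end{equation}
where $\mu_{mn}$ is a complex measure of total variation at most $1$. The exponent $z$ may be any complex number if $0 \notin \sigma(A)$. Otherwise we require $\Re z > 0$ and set $0^z = 0$.

\begin{theorem}[Werpachowski]
\label{theorem}
Let $W$ be a bounded Hermitian matrix on $\ell^2$ with at most $k$ non-zero elements in each row and with $c := \inf \sigma(W) \ge 0$. For integers $P,Q > 0$, let $W_{PQ}$ be a Hermitian matrix indexed by $[-P,Q]$ such that
\begin{equation}
\label{eq:interior}
(W_{PQ})_{mn} = W_{mn} \quad \text{unless both $m$ and $n$ belong to $\{-P,Q\}$.}
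\end{equation}
Assume that the four remaining elements, which carry the boundary conditions, are chosen so that
\begin{equation}
\label{eq:bounds}
W_{PQ} \ge c \ , \qquad \norm{W_{PQ}} \le \norm{W} + d \ ,
\end{equation}
with $d \ge 0$ independent of $P$ and $Q$. Let $\alpha \in \mathbb{R}$ if $c > 0$, and $\alpha \ge 0$ if $c = 0$. Then, for all $m,n \in \mathbb{Z}$,
\begin{equation}
\label{eq:limit}
\lim_{P,Q \to \infty} (W_{PQ}^\alpha)_{mn} = (W^\alpha)_{mn} \ .
\end{equation}
\end{theorem}

Apart from the definition~\eqref{eq:spectral}, the only result we quote is the Schwarz lemma~\cite[Theorem~12.2]{rudin}: \emph{if $g$ is holomorphic in the unit disc, $\abs{g} \le K$ and $g(0) = 0$, then $g(\zeta)/\zeta$ is also holomorphic there and bounded by $K$.} It is the maximum principle for $g(\zeta)/\zeta$ on the discs $\abs{\zeta} \le r$, with $r \to 1$.

\section{Physical example}

The harmonic chain considered in~\cite{werpachowski} has the tridiagonal matrix with $M_{nn} = a + 2b$ and $M_{n,n\pm1} = -b$. We take $b > 0$ and $a \ge 0$, so that the massless chain is included. The spectrum of $M$ is $[a, a+4b]$. Closing the segment $[-P,Q]$ into a ring gives a circulant matrix $M_{PQ}$ with the eigenvalues
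\[
a + 4b \sin^2 \frac{\pi j}{P+Q+1} \ , \qquad 0 \le j \le P+Q \ ,
\]
so Theorem~\ref{theorem} applies with $d = 0$.

For the central element, the estimate~\eqref{eq:error} below holds with $N = \min(P,Q) - 1$. For $\alpha = 1/2$ and $s = 0$ the product in it telescopes, and we get
\[
\abs{(M_{PQ}^{1/2})_{00} - (M^{1/2})_{00}} \le \frac{2\sqrt{a+4b}}{2\min(P,Q) - 1} \ .
\]
This bound does not deteriorate as the mass goes to zero.

\section{Proof of Theorem~\ref{theorem}}

After dividing all the matrices by a common positive constant, we may assume by~\eqref{eq:bounds} that their spectra lie in $[c,1]$. The case $\alpha = 0$ is trivial. Otherwise fix $s \le 0$ with $s < \alpha$, taking $s = 0$ if $c = 0$. On the half-plane $\Pi = \{ \Re z > s \}$ we have $\abs{t^z} \le c^s$ for $t \in [c,1]$, where $0^0 = 1$. So, by~\eqref{eq:spectral}, the error
\[
F(z) := (W_{PQ}^z)_{mn} - (W^z)_{mn}
\]
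is holomorphic on $\Pi$ and bounded by $2c^s$.

Fix $N$. Since $W$ is sparse and Hermitian, the vectors $e_m$ and $e_n, We_n, \dots, W^N e_n$ have finite supports. For all large $P$ and $Q$ these lie strictly between $-P$ and $Q$, where the columns of $W_{PQ}$ are those of $W$ restricted to $[-P,Q]$, by~\eqref{eq:interior}. Hence $W_{PQ}^j e_n = W^j e_n$ for $j \le N$, by induction on $j$, and
\begin{equation}
\label{eq:zeros}
F(1) = \dots = F(N) = 0 \ .
\end{equation}

The map $\varphi_j(z) = (z-j)/(z+j-2s)$ takes $\Pi$ conformally onto the unit disc and $j$ to $0$. By the Schwarz lemma we can therefore divide $F$ by $\varphi_1, \dots, \varphi_N$ in turn, keeping it holomorphic and bounded by $2c^s$. At $z = \alpha$ this gives
\begin{equation}
\label{eq:product}
\abs{F(\alpha)} \le 2c^s \prod_{j=1}^N \frac{\abs{j-\alpha}}{j+\alpha-2s} \ .
\end{equation}
For $j > \alpha$ the reciprocal of the $j$-th factor is $1 + 2(\alpha-s)/(j-\alpha)$. As the harmonic series diverges, the product tends to $0$ when $N \to \infty$. This proves~\eqref{eq:limit}. \hfill$\square$

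\section{Accuracy and applicability of the approximation}

Nothing in this section is needed for Theorem~\ref{theorem}. We keep its hypotheses and take $w > 0$ with $w \ge \norm{W} + d$. Undoing the scaling in~\eqref{eq:product}, we obtain
\begin{equation}
\label{eq:error}
\abs{(W_{PQ}^\alpha)_{mn} - (W^\alpha)_{mn}} \le 2 w^\alpha \left( \frac{c}{w} \right)^{s} \prod_{j=1}^N \frac{\abs{j-\alpha}}{j+\alpha-2s}
\end{equation}
for every $s$ allowed in the proof and every $N \ge 0$ for which~\eqref{eq:zeros} holds. For instance, suppose that $W$ has half-bandwidth $l \ge 1$ and that $-P < m,n < Q$. Then $W^j e_n$ is supported in $[n-jl, n+jl]$, and we may take
\[
N = \left\lfloor \frac{\min(P+n, Q-n) - 1}{l} \right\rfloor \ .
\]

Suppose that $\alpha$ is not a non-negative integer and that $N > \alpha$. The product in~\eqref{eq:error} then equals
\[
\frac{\Gamma(N+1-\alpha) \, \Gamma(1+\alpha-2s)}{\abs{\Gamma(1-\alpha)} \, \Gamma(N+1+\alpha-2s)} \ ,
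\]
and Stirling's formula gives two rates as $N \to \infty$.
\begin{enumerate}
\item Let $\alpha > 0$ and $s = 0$. The right side of~\eqref{eq:error} is asymptotic to
\[
2 w^\alpha \, \frac{\Gamma(1+\alpha)}{\abs{\Gamma(1-\alpha)}} \, N^{-2\alpha} \ .
\]
For $c = 0$ the bound of~\cite{werpachowski} is $2w^\alpha \sum_{j>N} \abs{\binom{\alpha}{j}}$, which has order $N^{-\alpha}$.

\item Let $0 < c < w$. Put $q = \sqrt{c/w}$, $\tau = q/(1-q)$ and $s = -\tau N/2$, which is allowed for large $N$. Then $(c/w)^s = q^{-\tau N}$, and the $N$-th root of the product tends to $\tau^\tau/(1+\tau)^{1+\tau} = q^\tau(1-q)$. The error is therefore at most
\[
\left( 1 - \sqrt{c/w} \right)^{N + o(N)} \ ,
\]
where the bound of~\cite{werpachowski} has the ratio $1 - c/w$.
\end{enumerate}

Thus the shorter proof also improves both rates of~\cite{werpachowski}. It does not improve on those of approximation theory. The order $N^{-2\alpha}$ is that of the best polynomial approximation to $t^\alpha$ on $[0,1]$, found by Bernstein~\cite{bernstein}. For $0 < \alpha < 1$ it also appears in Schweitzer's decay bounds~\cite{schweitzer}. When $c > 0$, Chebyshev approximation gives the smaller ratio $(1-q)/(1+q)$; compare~\cite{demko}.

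\section{Summary and generalization}

Theorem~\ref{theorem} follows from two properties of the error as a function of the exponent. The spectral bounds make it bounded on a half-plane, and sparsity makes it vanish at more and more integers.

The ordering of the indices and the uniform bound $k$ played no role. The same proof applies on any countable index set, such as a lattice of higher dimension, to a sequence of Hermitian matrices $W_{\mathcal{T}}$ indexed by finite subsets $\mathcal{T}$. It suffices that their spectra lie in a common interval $[c,w]$ with $c \ge 0$, which also contains $\sigma(W)$, and that for each $n$ we eventually have $n \in \mathcal{T}$ and $W_{\mathcal{T}} e_n = W e_n$. Here vectors are extended by zero, and $\alpha \ge 0$ is required if $c = 0$. Moreover, we may take
\[
F(z) = (W_{\mathcal{T}}^z e_n - W^z e_n \,|\, y)
\]
with any unit vector $y$, which has the same bound and the same zeros $1,\dots,N$. Hence the whole column $W_{\mathcal{T}}^\alpha e_n$ converges to $W^\alpha e_n$ in $\ell^2$.

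The argument is specific to powers. For an arbitrary continuous function of $W$, polynomial approximation remains the natural tool.

\end{document}
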